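# Minimax-Optimal Local Planning in Regularized Markov Games beyond Shannon Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local planner receives one state, queries a simulator, and returns one action. We ask how many queries per move it needs to implement an $\varepsilon$-optimal policy in a regularized discounted MDP or zero-sum Markov game with an arbitrary state space. For *every* strongly convex regularizer, we show that $O(\varepsilon^{-1/2})$ expected queries suffice. Existing planners give about $\varepsilon^{-2}$, and merely estimating the action values to the relevant accuracy takes order $\varepsilon^{-1}$. The rate is optimal for the sparsemax regularizer. More generally, for Tsallis regularization of any order $\alpha>1$, the minimax exponent is exactly $\max\{0,\,2-3/\alpha\}$, whatever the discount factor. For $\alpha>3/2$ our upper and lower bounds match up to constant factors.

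## 1 Introduction

**Local Planning.** Kearns, Mansour and Ng (2002) showed that an agent with a simulator can act near-optimally at a cost per move that is independent of the number of states. Kearns, Mansour and Singh (2000) extended this to stochastic games. The price is paid in accuracy: sparse sampling is quasi-polynomial in $1/\varepsilon$, and the exponent of any planner must diverge as the discount factor approaches one.

Regularization removes this divergence. SmoothCruiser (Grill et al., 2019) estimates a regularized value to accuracy $\delta$ with about $\delta^{-4}$ calls at every discount factor, provided that the Bellman operator is smooth.

**The Value-Centric Theories.** Later work on regularized planning also measures the cost of *estimating a value* (Meunier et al., 2025; Dam, 2026). An agent, however, only has to *produce an action*. For a strongly convex regularizer, action values accurate to $\sqrt\varepsilon$ give an $O(\varepsilon)$-optimal policy. SmoothCruiser therefore acts with about $\varepsilon^{-2}$ calls, and no better estimator can bring this two-step approach below order $\varepsilon^{-1}$.

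The choice of regularizer may matter as well. Tsallis entropies, which give poor actions probability exactly zero, are used in reinforcement learning and tree search (Lee, Choi and Oh, 2018; Chow et al., 2018; Dam et al., 2021). Their policies are less smooth than the softmax, and estimation bounds do not say what this costs. We therefore ask:

> *How many simulator calls per move does it take to act $\varepsilon$-optimally, and how does the answer depend on the regularizer?*

**Contributions.** Our results cover simultaneous-move zero-sum games, and hence MDPs and turn-based games.

- **Unbiased Action Values.** For any uniformly convex regularizer, we construct an unbiased estimator of the equilibrium action values with bounded variance and bounded expected cost **(Section 3)**.
- **Optimal Cost per Move.** We turn it into planners that usually stop long before the values are accurate, and we prove lower bounds with the same exponents **(Section 4)**.

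| Regularizer | Expected calls per move | Lower bound |
|---|---|---|
| Any strongly convex | $O(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/2})$ for sparsemax |
| Tsallis, $\alpha>3/2$ | $O(\varepsilon^{-(2-3/\alpha)})$ | $\Omega(\varepsilon^{-(2-3/\alpha)})$ |
| Tsallis, $1<\alpha\le 3/2$ | $\varepsilon^{-o(1)}$ | $\Omega(\log(1/\varepsilon))$ |

The lower bounds assume at least three actions and a temperature below the reward range.

## 2 Problem Setting

The max-player has $A$ actions, the min-player has $B$ actions, and $K=AB$. We write $\Delta_A$ for the probability simplex. For a matrix, $\|\cdot\|$ is the largest absolute entry, and $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$.

Constants hidden in $O(\cdot)$ and $\lesssim$ may depend on $A$, $B$, the discount factor, the regularizers, and exponents fixed along the way. They never depend on $\varepsilon$, the state space, the rewards, or the transitions. All asymptotics are as $\varepsilon\to0$.

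### 2.1 Regularizers

**Definition 2.1.** Let $\alpha\ge2$. A continuous convex function $\psi$ on a simplex is **$\alpha$-convex** with modulus $\mu>0$ if, for every linear $l$, every minimizer $x$ of $\psi+l$, and every $x'$,
$$(\psi+l)(x')\ge(\psi+l)(x)+\mu\|x'-x\|_1^\alpha .$$

Every continuous strongly convex regularizer is $2$-convex. The **Tsallis regularizer** of order $\alpha>1$ and temperature $\lambda>0$ is
$$\psi_\alpha(x)=\frac\lambda\alpha\sum_a x_a^\alpha .$$
Order $2$ gives sparsemax, and order $3/2$ gives the $1.5$-entmax of Peters et al. (2019). Its Bregman divergence is $\lambda\sum_aD(x'_a,x_a)$, where $D(t',t)=\int_t^{t'}(z^{\alpha-1}-t^{\alpha-1})\,dz$. For $t,t'\in[0,1]$,
$$D(t',t)\ge\frac{|t'-t|^\alpha}{\alpha}\quad(\alpha\ge2),\qquad \frac{\alpha-1}{2}|t'-t|^2\le D(t',t)\le\frac{|t'-t|^\alpha}{\alpha}\quad(\alpha\le2).\tag{1}$$
Hence $\psi_\alpha$ is $\max\{\alpha,2\}$-convex. Throughout, we write $\sigma=1/(\alpha-1)$.

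### 2.2 Regularized Markov Game and Equilibrium

Fix regularizers $\psi$ on $\Delta_A$ and $\varphi$ on $\Delta_B$ of the above kinds. For $Q\in\mathbb R^{A\times B}$, define
$$J_Q(x,y)=x^\top Qy-\psi(x)+\varphi(y),\qquad F(Q)=\max_x\min_yJ_Q(x,y).$$
The saddle point is unique, and we denote it by $(x(Q),y(Q))$. The function $F$ is monotone and $1$-Lipschitz.

The state space is an arbitrary measurable space, and the discount factor is $\gamma\in[0,1)$. A simulator call at $(s,a,b)$ returns a fresh reward $R\in[0,1]$ and next state $S'$. The value function is the unique bounded solution of
$$V(s)=F(Q_s),\qquad Q_s(a,b)=\mathbb E[R+\gamma V(S')].$$
Both $|V(s)|$ and $\|Q_s\|$ are at most $M:=(1+\sup|\psi|+\sup|\varphi|)/(1-\gamma)$. Taking $B=1$ gives a regularized MDP.

### 2.3 Planning Protocol and Dual Gap

A **planner** is a randomized algorithm that receives a state $s$, calls the simulator adaptively, and returns an action of the max-player. It starts afresh at each move. As in Kearns et al. (2002), the policy it implements is the law $\pi(s)\in\Delta_A$ of its output. The min-player is treated symmetrically.

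The regularized return of $\pi$ against a best response is the bounded solution of
$$V^\pi(s)=\min_yJ_{Q^\pi_s}(\pi(s),y),\qquad Q_s^\pi(a,b)=\mathbb E[R+\gamma V^\pi(S')].$$
Its **dual gap** is $\mathrm{Gap}(\pi)=\sup_s\,(V(s)-V^\pi(s))$.

**Definition 2.2.** A planner is **$\varepsilon$-optimal** if $\mathrm{Gap}(\pi)\le\varepsilon$ in every game. The **minimax cost** $N(\varepsilon)$ is the infimum, over such planners, of the worst expected number of calls over games and states.

The *stage gap* $g_Q(x)=F(Q)-\min_yJ_Q(x,y)$ is convex in $x$, and
$$\sup_sg_{Q_s}(\pi(s))\le\mathrm{Gap}(\pi)\le\frac{1}{1-\gamma}\sup_sg_{Q_s}(\pi(s)).\tag{2}$$
Indeed, monotonicity gives $V^\pi\le V$, so every entry of $Q_s-Q_s^\pi$ lies in $[0,\gamma\,\mathrm{Gap}(\pi)]$. Therefore $V(s)-V^\pi(s)-g_{Q_s}(\pi(s))$ lies in the same interval.

## 3 An Unbiased Estimator of the Action Values

The following theorem lets us treat an infinite-horizon game as one matrix game with noisy entries.

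**Theorem 3.1.** *Let $\psi,\varphi$ be $\alpha$-convex, and let $q\ge2$ satisfy $q(1-\sigma)<2$. There is a randomized procedure $Z$ such that, in every game and at every $(s,a,b)$,*
$$\mathbb E\,Z(s,a,b)=Q_s(a,b),\qquad\|Z(s,a,b)\|_{L^q}\lesssim1,\qquad\mathbb E[\text{number of calls}]\lesssim1 .$$

The choice $q=2$ is always allowed. For $2$-convex regularizers, every $q\ge 2$ is allowed.

### 3.1 Proof of Theorem 3.1

**Cancellation at the Equilibrium.** Let $\Lambda_P(Q)=J_Q(x(P),y(P))$ be the payoff, in the game $Q$, of the equilibrium computed from $P$. It is affine in $Q$, and its error is superlinear in $\|P-Q\|$.

**Lemma 3.2.** *Let $\psi,\varphi$ be $\alpha$-convex with modulus $\mu$, and let $\|P-Q\|\le\delta$. Then:*

1. *$\|x(P)-x(Q)\|_1$ and $\|y(P)-y(Q)\|_1$ are at most $(2\delta/\mu)^\sigma$.*
2. *$g_Q(x(P))$ and $|\Lambda_P(Q)-F(Q)|$ are at most $2\mu^{-\sigma}\delta^{1+\sigma}$.*

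We prove the lemma at the end of this subsection.

**The Estimator.** The condition on $q$ lets us fix $\eta>0$ with
$$\kappa:=(1+\sigma)q-(2+\eta)(q-1)>0 .$$
Put $v=(M+2)/(1-\gamma^{1/q})$. By the Marcinkiewicz–Zygmund inequality, there is $c=c(q,K,v)$ with the following property. If each entry of a random matrix averages $n$ i.i.d. variables of $L^q$ norm at most $1+v$, then the matrix is within $c/\sqrt n$ of its mean in $L^q$.

Let $d\in(0,1]$ be a small constant, chosen last, and set
$$d_\ell=2^{-\ell}d,\qquad n_\ell=\lceil9c^2/d_\ell^2\rceil,\qquad w_\ell=d_\ell^{2+\eta}.$$
Note that $\sum_{\ell\ge1}w_\ell<1$. At a state $s$ we use three kinds of estimates of $Q_s$, always drawn independently:

- $\widehat Q_0$ is a sparse-sampling estimate with $\|\widehat Q_0-Q_s\|_{L^{2q}}\le d$. It uses a fixed number of calls (Appendix A).
- For $\ell\ge1$, $W_\ell$ averages $n_\ell$ draws of $Z(s,a,b)$ in each entry $(a,b)$.
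- For $\ell\ge1$, $\widehat Q_\ell$ is the entrywise median of three copies of $W_\ell$.

The procedures $Z$ and $U$ call each other.

> **$Z(s,a,b)$.** Call the simulator to obtain $(R,S')$. Return $R+U(S')$ with probability $\gamma$, and $R$ otherwise.
>
> **$U(s)$.**
> 1. Draw $\widehat Q_0$, and let $(x,y)$ be its equilibrium. Sample $a\sim x$ and $b\sim y$, and set $Y_0=Z(s,a,b)-\psi(x)+\varphi(y)$.
> 2. Select level $\ell\ge1$ with probability $w_\ell$. If no level is selected, return $Y_0$.
> 3. Draw fresh $\widehat Q_{\ell-1},\widehat Q_\ell,W_\ell$. Set $Y_\ell=\Lambda_{\widehat Q_\ell}(W_\ell)-\Lambda_{\widehat Q_{\ell-1}}(W_\ell)$, and return $Y_0+Y_\ell/w_\ell$.

**Bounding the Cost.** The expected number of draws of $Z$ in step 3 is at most $\sum_{\ell\ge1}7Kn_\ell w_\ell\le Cd^\eta$, with $C$ independent of $d$. Take $d$ small enough that this is at most $1-\gamma$.

The number of recursive calls to $U$ does not depend on the observed states or values. These calls therefore form a Galton–Watson tree with offspring mean at most $\gamma(2-\gamma)<1$. The tree is almost surely finite and has bounded expected size. Each node makes a bounded expected number of simulator calls of its own, so the total expected cost is bounded.

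**Bounding the Moments and the Bias.** Suppose first that the inner calls to $U$ are answered by some procedure that is unbiased for $V$ and has $L^q$ norm at most $v$ at every state. We show that the outer call has the same two properties.

Write $Q=Q_s$. Under this hypothesis $Z$ is unbiased and $\|Z\|_{L^q}\le1+\gamma^{1/q}v$, so $\|W_\ell-Q\|_{L^q}\le d_\ell/3$. In absolute value, the median of three errors is no larger than two of them. Thus
$$\|\widehat Q_\ell-Q\|\le\sum_{i<j}\sqrt{\|W^{(i)}_\ell-Q\|\,\|W^{(j)}_\ell-Q\|}.$$
By independence, $e_\ell:=\|\widehat Q_\ell-Q\|$ satisfies $\|e_\ell\|_{L^{2q}}\le d_\ell$. This also holds for $\ell=0$.

Split $Y_\ell$ into its value at $Q$ and a term linear in $W_\ell-Q$. Lemma 3.2 gives
$$|Y_\ell|\lesssim e_\ell^{1+\sigma}+e_{\ell-1}^{1+\sigma}+(e_\ell+e_{\ell-1})^\sigma\,\|W_\ell-Q\| .$$
Since $\sigma\le1$ and the estimates are independent, $\|Y_\ell\|_{L^q}\lesssim d_\ell^{1+\sigma}$. The $q$-th moment of the correction added in step 3 is therefore
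$$\sum_{\ell\ge1}w_\ell^{1-q}\,\mathbb E|Y_\ell|^q\lesssim\sum_{\ell\ge1}d_\ell^\kappa\lesssim d^\kappa ,$$
with constants independent of $d$. Take $d$ small enough that this moment is at most one. Then
$$\|U(s)\|_{L^q}\le M+(1+\gamma^{1/q}v)+1=v .$$

Because $\Lambda_P$ is affine and $W_\ell$ is unbiased and independent of the other estimates, the means telescope:
$$\mathbb E\,U(s)=\mathbb E\Lambda_{\widehat Q_0}(Q)+\sum_{\ell\ge1}\Big(\mathbb E\Lambda_{\widehat Q_\ell}(Q)-\mathbb E\Lambda_{\widehat Q_{\ell-1}}(Q)\Big)=F(Q)=V(s).$$
The limit is identified by Lemma 3.2(2).

**Combining Everything.** For the analysis only, let $U_n$ be $U$ with its calls at recursion depth $n$ replaced by the exact value $V$. By induction from $U_0=V$, each $U_n$ is unbiased and has $L^q$ norm at most $v$. The recursion tree is finite, so under the natural coupling $U_n=U$ for all large $n$, almost surely. Uniform integrability shows that $U$ is unbiased, and Fatou's lemma gives $\|U\|_{L^q}\le v$. The claims for $Z$ follow. ∎

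***Proof of Lemma 3.2.*** Let $(x,y)$ be the equilibrium of $P$, and let $E=Q-P$. For any pair $(x',y')$, put $r_1=\|x'-x\|_1$ and $r_2=\|y'-y\|_1$. The antisymmetric form $x'^\top Ey-x^\top Ey'$ vanishes when the two pairs coincide, and it equals $(x'-x)^\top Ey-x^\top E(y'-y)$. Together with Definition 2.1, this gives
$$J_Q(x',y)-J_Q(x,y')\le\delta(r_1+r_2)-\mu(r_1^\alpha+r_2^\alpha).\tag{3}$$

If $(x',y')$ is the equilibrium of $Q$, the left side is nonnegative. Then $r=\max\{r_1,r_2\}$ satisfies $\mu r^\alpha\le2\delta r$, which proves the first claim.

For all $r\ge0$ we have $\delta r-\mu r^\alpha\le\delta(\delta/\mu)^\sigma$. By (3), the interval $[\min_{y'}J_Q(x,y'),\ \max_{x'}J_Q(x',y)]$ has length at most $2\mu^{-\sigma}\delta^{1+\sigma}$. It contains both $F(Q)$ and $\Lambda_P(Q)$, which proves the second claim. ∎

### 3.2 Discussions

For strongly convex regularizers in symmetric preference games, Lee et al. (2026) proved a quadratic gap bound by this combination of antisymmetry and curvature. Lemma 3.2 adapts their argument to general payoff matrices and exponents. Linearizing around a rough estimate and sampling one action is the central step of Grill et al. (2019). Randomized telescoping is due to McLeish (2011) and Rhee and Glynn (2015), and Syed and Wang (2023) applied it to nested expectations of fixed depth.

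Two features close the recursion at infinite depth. The superlinear error makes corrections rare enough for the recursion to be subcritical. The median of three doubles the available moment, so none is lost from one depth to the next.

## 4 From Unbiased Estimates to Cheap Moves

### 4.1 Nested Estimates and Computation Oracles

We count only simulator calls. We assume that a given $A\times B$ regularized matrix game can be solved exactly and, in Section 4.3, that its solution can be differentiated. Fix the current state and write $Q=Q_s$.

**High-Probability Estimates.** For $\delta\le M$ and $\beta\in(0,1)$, Theorem 3.1 yields an estimate $\mathrm{Est}(\delta,\beta)$ that is within $\delta$ of $Q$ with probability at least $1-\beta$. It always uses $O(\delta^{-2}\log(2/\beta))$ calls.

To build it, average $O(\delta^{-2})$ draws of $Z$ in each entry, aborting with output zero if the cost exceeds eight times its bound in expectation. By Chebyshev's and Markov's inequalities, this is within $\delta$ of $Q$ with probability at least $3/4$. Then take the entrywise median of $O(\log(2/\beta))$ repetitions.

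**Nested Estimates.** Fix a number of levels $L$, and put $\delta_\ell=2^{-\ell}M$ and $P_0=0$. For $1\le\ell\le L$, let $P_\ell$ be a fresh $\mathrm{Est}(\delta_\ell,16^{-(L-\ell+1)})$, clipped entrywise to lie within $\delta_{\ell-1}$ of $P_{\ell-1}$. Computing this level costs $O((L-\ell+1)\delta_\ell^{-2})$ calls.

Let $m\in\{0,\dots,L\}$ be the largest index such that $\|P_j-Q\|\le\delta_j$ for all $j\le m$.

**Lemma 4.1.** *Surely, $\|P_L-P_\ell\|\le2\delta_\ell$ for all $\ell$, and $\|P_L-Q\|\le3\delta_m$. Moreover, $\mathbb E\,\delta_m^r\le2\delta_L^r$ for $0\le r\le3$.*

*Proof.* The sure bounds follow by summing the clipping radii. If $\|P_j-Q\|\le\delta_j$, the next clipping box contains $Q$, so clipping cannot increase the error. Hence $\mathbb P(m=j)\le16^{-(L-j)}$, and $\mathbb E\,\delta_m^r\le\delta_L^r\sum_{i\ge0}8^i16^{-i}$. ∎

### 4.2 Any $\alpha$-Convex Regularizer via Lazy Inversion: $O(\varepsilon^{-(2-3/\alpha)})$

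Our first planner samples exactly from $x(P_L)$ while rarely computing $P_L$. Let $c_a(P)=\sum_{i\le a}x_i(P)$ and $r_\ell=(4\delta_\ell/\mu)^\sigma$.

> **Lazy Inversion.** Draw $\xi$ uniformly from $[0,1]$. Compute $P_0,P_1,\dots$ until $|\xi-c_a(P_\ell)|>r_\ell$ for all $a$, or until $\ell=L$. Return the least $a$ with $\xi\le c_a(P_\ell)$.

**Theorem 4.2.** *Let $\psi,\varphi$ be $\alpha$-convex, with $\alpha\ge2$. For a suitable $L$, Lazy Inversion is $\varepsilon$-optimal. It makes $O(\varepsilon^{-(2-3/\alpha)})$ calls in expectation and never more than $O(\varepsilon^{-(2-2/\alpha)})$. In particular, $N(\varepsilon)=O(\varepsilon^{-1/2})$ for all strongly convex regularizers.*

*Proof.* Imagine that the whole sequence $P_0,\dots,P_L$ is generated in advance, independently of $\xi$.

***1. The Law of the Action.*** Lemmas 3.2 and 4.1 give $|c_a(P_L)-c_a(P_\ell)|\le r_\ell$. An early stop therefore returns the same action as level $L$ would, and $\pi(s)=\mathbb E\,x(P_L)$.

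***2. The Gap.*** By convexity of $g_Q$ and the same two lemmas,
$$g_Q(\pi(s))\le\mathbb E\,g_Q(x(P_L))\lesssim\mathbb E\,\delta_m^{1+\sigma}\lesssim\delta_L^{1+\sigma}.$$
By (2), some $L$ with $\delta_L\asymp\varepsilon^{1/(1+\sigma)}$ makes the planner $\varepsilon$-optimal.

***3. The Cost.*** Level $\ell$ is computed with probability at most $2Ar_{\ell-1}\lesssim\delta_\ell^\sigma$. The expected cost is thus of order at most
$$\sum_{\ell=1}^L(L-\ell+1)\,\delta_\ell^{\sigma-2}\le\delta_L^{\sigma-2}\sum_{i\ge0}(i+1)2^{-(2-\sigma)i}\lesssim\delta_L^{\sigma-2}.$$
Computing every level costs $O(\delta_L^{-2})$. Finally, $\frac{2-\sigma}{1+\sigma}=2-\frac3\alpha$ and $\frac{2}{1+\sigma}=2-\frac2\alpha$. ∎

### 4.3 Tsallis Orders below Two via Linearized Rejection

For $1<\alpha<2$, the Tsallis regularizer is $2$-convex, so Theorem 4.2 gives $O(\varepsilon^{-1/2})$. Its equilibrium is differentiable in $Q$, however, and we can do better by replacing $x(P_\ell)$ with a linearization. The obstacle is sparsity: a linearized probability can be negative near an action's exclusion threshold. We therefore linearize an action's probability only once it is large relative to the current accuracy.

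Let both players use $\psi_\alpha$. For every $\alpha>1$, the optimality conditions of the max-player read
$$x_a(Q)=\big(\max\{u_a,0\}/\lambda\big)^\sigma,\qquad u_a=u_a(Q)=(Q\,y(Q))_a-t,$$
where $t$ is the normalizing threshold. Write $u_a^-=\max\{-u_a,0\}$ and $(x,y)=(x(Q),y(Q))$. Since $u_a=\lambda x_a^{\alpha-1}-u_a^-$ and $u_a^-x_a=0$, every $\pi\in\Delta_A$ satisfies
$$\psi_\alpha(\pi)-\psi_\alpha(x)-(\pi-x)^\top Qy=\lambda\sum_aD(\pi_a,x_a)+\sum_au_a^-\pi_a .\tag{4}$$

Now let $1<\alpha<2$, so that $\sigma>1$, and fix $\nu\in(1,2)$ with $\nu\le\sigma$. The next lemma is proved in Appendix B.

**Lemma 4.3.** *There is a constant $G$ such that, on $\{\|P\|\le4M\}$, the functions $u_a$ and $x_a^{1/\nu}$ are $G$-Lipschitz, and*
$$|x_a(W)-x_a(P)-\langle\nabla x_a(P),W-P\rangle|\le G\|W-P\|^\nu .$$

Fix $\Gamma>\max\{1,2G\}$ with $(\Gamma-2G)^\nu\ge24G$, and put $\theta=(2-\nu)/2$. For a given action $a$, call level $\ell$ **active** if $x_a(P_\ell)^{1/\nu}\ge\Gamma\delta_\ell$. Level $0$ is never active. Define
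$$T_\ell(W)=\begin{cases}x_a(P_\ell)+\langle\nabla x_a(P_\ell),W-P_\ell\rangle&\text{if level $\ell$ is active,}\\0&\text{otherwise.}\end{cases}$$

Take $Z$ from Theorem 3.1 for $2$-convex regularizers, with $q=8/\theta$. Let $\overline W_\ell$ be a fresh entrywise average of $\lceil\delta_\ell^{-2}2^{\theta(L-\ell)}\rceil$ draws of $Z$, clipped to lie within $2\delta_\ell$ of $P_\ell$. Set
$$X_\ell=\sum_{j=1}^\ell\big(T_j(\overline W_j)-T_{j-1}(\overline W_j)\big).$$
Appendix C shows that, for a constant $C_1$, we surely have
$$0\le X_L\le C_1M^\nu,\qquad|X_L-X_\ell|\le C_1\delta_\ell^\nu .\tag{5}$$

> **Linearized Rejection.** Repeat with fresh randomness until an action is returned:
> 1. Draw an action $a$ uniformly, and draw $\xi$ uniformly from $[0,C_1M^\nu]$.
> 2. Compute $X_0,X_1,\dots$ for $a$ until $|\xi-X_\ell|>C_1\delta_\ell^\nu$, or until $\ell=L$.
> 3. If $\xi<X_\ell$, return $a$.

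**Theorem 4.4.** *Let both players use $\psi_\alpha$, with $1<\alpha<2$. For a suitable $L$, Linearized Rejection is $\varepsilon$-optimal and makes $O(\varepsilon^{-(2-\nu)/(\alpha\nu)})$ calls in expectation. Consequently,*
$$N(\varepsilon)=O(\varepsilon^{-(2-3/\alpha)})\ \text{ if }\tfrac32<\alpha<2,\qquad N(\varepsilon)\le\varepsilon^{-o(1)}\ \text{ if }1<\alpha\le\tfrac32 .$$

*Proof Sketch.* The full proof is in Appendix C. By (5), a round accepts exactly when $\xi<X_L$, and it reaches level $\ell$ with probability $O(\delta_\ell^\nu)$. This gives an expected cost of $O(\delta_L^{\nu-2})$. The increments of $X_L$ are affine in nearly unbiased estimates, so their means telescope to $x_a(Q)+O(\delta_L^\nu)$. Identity (4) converts this into a gap of $O(\delta_L^{\alpha\nu})$.

### 4.4 A Matching Lower Bound

**Theorem 4.5.** *Let both players use $\psi_\alpha$, with $\alpha>1$ and $0<\lambda<1$. For all $A\ge3$, $B\ge1$ and $\gamma\in[0,1)$,*
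$$N(\varepsilon)\gtrsim\max\big\{\varepsilon^{-(2-3/\alpha)},\ \log(1/\varepsilon)\big\}.$$

*Proof.* ***1. Two Games.*** For small $p>0$, put $\delta=\lambda p^{\alpha-1}$ and $t=1-\lambda(1-p)^{\alpha-1}$. At the initial state of the first game, the rewards are Bernoulli with means
$$(1,\ t+\delta,\ t-\delta,\ 0,\dots,0),$$
regardless of the min-player's action. Play then moves to an absorbing state with zero reward. The second game swaps actions $2$ and $3$.

As $p\to0$, both $t\pm\delta$ tend to $1-\lambda\in(0,1)$. For small $p$, the KL divergence between the two games' answers to any one call is therefore $O(\delta^2)$.

***2. What Optimality Forces.*** In the first game, $x=(1-p,p,0,\dots,0)$ and $u_3^-=\delta$. Since payoffs do not depend on the min-player's action, the stage gap equals (4).

Let $z$ and $z'$ be the probabilities that an $\varepsilon$-optimal planner returns action $2$ in the two games. By (2) and (4),
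$$\lambda D(z,p)\le\varepsilon,\qquad\delta z'\le\varepsilon .$$
The function $D(\cdot,p)$ is strictly decreasing on $[0,p]$, and $D(p/2,p)=p^\alpha D(1/2,1)$. Put $c_\alpha=\min\{D(1/2,1),1/8\}$. If $\varepsilon\le c_\alpha\lambda p^\alpha$, then
$$z\ge p/2,\qquad z'\le\varepsilon/\delta\le p/8 .$$

***3. Change of Measure.*** Let $\tau$ be the number of calls in the first game, and let $\mathrm{kl}$ denote the divergence between Bernoulli laws. The chain rule and data processing for stopped experiments (Kaufmann et al., 2016, Lemma 1) give
$$\delta^2\,\mathbb E\tau\gtrsim\mathrm{kl}(z,z').$$

First choose $p$ with $\varepsilon=c_\alpha\lambda p^\alpha$. Since $\mathrm{kl}(z,z')\ge(\sqrt z-\sqrt{z'})^2\ge p/8$, we get $\mathbb E\tau\gtrsim p^{3-2\alpha}\asymp\varepsilon^{-(2-3/\alpha)}$.

Alternatively, keep $p$ a small constant. Then $\mathrm{kl}(z,z')\ge z\log(1/z')-\log2\gtrsim\log(1/\varepsilon)$. ∎

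**Discussions.** Under the assumptions of Theorem 4.5, the three theorems of this section give
$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{0,\ 2-\frac3\alpha\Big\}\qquad\text{for every }\alpha>1 .$$
Thus $1.5$-entmax is the last member of the family that can be played at subpolynomial cost. No member can be played exactly at finite expected cost.

The hard instance involves a single decision. For $\alpha>3/2$, an infinite horizon, an infinite state space, and an adversary together cost only a factor independent of $\varepsilon$.

**Relations to Prior Works.** The closest planner is SmoothCruiser, whose analysis requires a quadratic linearization error. Lemma 3.2 guarantees only the exponent $1+\sigma<2$ when $\alpha>2$. Multilevel fixed-point methods need no smoothness and have polynomial cost, but their exponent grows with the discount factor (Beck et al., 2023). Meunier et al. (2025) extend them to entropy regularization on general action spaces, and Dam (2026) studies second-order planning with an optimal-transport smoothing. All of these works estimate values.

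Comparing a uniform variable with successively refined bounds is a classical simulation device (Devroye, 1986; Łatuszyński et al., 2011). The link between Hölder smoothness and the running time of a Bernoulli factory is due to Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011), and it is the closest antecedent of our exponent. Those factories take i.i.d. coins as input and keep the target probability strictly between zero and one. Here the input solves a nonlinear Bellman equation, and the target vanishes on open sets.

## 5 Conclusion

Acting in a regularized Markov game is polynomially cheaper than estimating the values that determine the action. The optimal expected cost per move is $\Theta(\varepsilon^{-1/2})$ for the hardest strongly convex regularizers, and $\Theta(\varepsilon^{-(2-3/\alpha)})$ for Tsallis orders above $3/2$.

Two matters remain open. For $1<\alpha\le3/2$ we determine the exponent, but not the rate between $\log(1/\varepsilon)$ and $\varepsilon^{-o(1)}$. Also, our constants inherit an exponential dependence on the effective horizon from sparse sampling, and we have not optimized them.

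## Appendix A. The Coarse Estimate

We use sparse sampling (Kearns et al., 2002). Put $Q_s^{(0)}=0$. For each $(a,b)$, make $n$ simulator calls and set, with independent recursive calls,
$$Q_s^{(h)}(a,b)=\frac1n\sum_{i=1}^n\Big[R_i+\gamma F\big(Q^{(h-1)}_{S_i'}\big)\Big].$$
Choose $r\ge2q$ with $\gamma K^{1/r}<1$, and let $E_h=\sup_s\|Q_s^{(h)}-Q_s\|_{L^r}$.

In one entry, the average of the bounded variables $R_i+\gamma V(S_i')$ has $L^r$ error at most $C/\sqrt n$. Since $F$ is $1$-Lipschitz, using estimates in place of $V$ adds at most $\gamma E_{h-1}$. The maximum over entries costs a factor $K^{1/r}$, so
$$E_h\le K^{1/r}\big(\gamma E_{h-1}+C/\sqrt n\big),\qquad E_0\le M .$$
This recursion contracts. Hence $E_h\le d$ for some $h$ and $n$ that do not depend on the game, and we take $\widehat Q_0=Q_s^{(h)}$. ∎

## Appendix B. Proof of Lemma 4.3

Let $h(z)=(\max\{z,0\}/\lambda)^\sigma$, applied coordinatewise. As $\sigma>1$, the function $h$ is continuously differentiable. Its derivative is $(\nu-1)$-Hölder on bounded sets.

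The equilibrium is $x=h(u)$, $y=h(w)$, where $(u,w,t,t')$ solves
$$u-Qh(w)+t\mathbf 1=0,\qquad w+Q^\top h(u)+t'\mathbf 1=0,\qquad\mathbf 1^\top h(u)=\mathbf 1^\top h(w)=1 .$$
These conditions are necessary and sufficient. Their solution is unique, because $(x,y)$ is unique and any supported action determines its player's threshold.

We claim that the Jacobian in $(u,w,t,t')$ is invertible at the solution. Let $(\dot u,\dot w,\dot t,\dot t')$ lie in its kernel, and put $\dot x_a=h'(u_a)\dot u_a$ and $\dot y_b=h'(w_b)\dot w_b$. Then
$$\dot u-Q\dot y+\dot t\mathbf 1=0,\qquad\dot w+Q^\top\dot x+\dot t'\mathbf 1=0,\qquad\mathbf 1^\top\dot x=\mathbf 1^\top\dot y=0 .$$
Take the inner products of the first two equations with $\dot x$ and $\dot y$, and add. The terms in $Q$ cancel, leaving
$$\sum_ah'(u_a)\dot u_a^2+\sum_bh'(w_b)\dot w_b^2=0 .$$
Thus $\dot x=0$ and $\dot y=0$, and so $\dot u=-\dot t\mathbf 1$. Some $h'(u_a)$ is positive, which forces $\dot t=0$ and $\dot u=0$. The same argument applies to $\dot t'$ and $\dot w$.

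By the implicit function theorem, the solution is continuously differentiable in $Q$, and hence Lipschitz on the compact box. Its derivative is minus the inverse Jacobian times the partial derivative of the system in $Q$. The inverse is bounded by compactness, so both factors are $(\nu-1)$-Hölder in $Q$.

It follows that $\nabla x_a=h'(u_a)\nabla u_a$ is $(\nu-1)$-Hölder, which gives the Taylor bound. Finally, $x_a^{1/\nu}=(\max\{u_a,0\}/\lambda)^{\sigma/\nu}$ is Lipschitz because $\sigma/\nu\ge1$. ∎

## Appendix C. Proof of Theorem 4.4

Fix an action $a$. Write $f=x_a$ and $I_\ell=T_\ell-T_{\ell-1}$, and let $\mathcal B_\ell=\{W:\|W-P_\ell\|\le2\delta_\ell\}$ for $\ell\ge1$. Every point of $\mathcal B_\ell$ is within $4\delta_\ell$ of $P_{\ell-1}$. Since $\|P_\ell\|\le2M$, Lemma 4.3 applies to all matrices below.

**1. The Sure Bounds (5).** If level $\ell<L$ is active, then
$$f(P_{\ell+1})^{1/\nu}\ge(\Gamma-G)\delta_\ell\ge\Gamma\delta_{\ell+1},$$
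so the next level is active too. If no level is active, every $I_\ell$ vanishes and (5) is trivial.

Otherwise, let $j\ge1$ be the first active level. For $W\in\mathcal B_j$, the Lipschitz and Taylor bounds give
$$(\Gamma-2G)\delta_j\le f(W)^{1/\nu}\le(2\Gamma+4G)\delta_j,\qquad|I_j(W)-f(W)|\le4G\delta_j^\nu .$$
For $\ell>j$ and $W\in\mathcal B_\ell$, comparing both linearizations with $f(W)$ gives
$$|I_\ell(W)|\le G(2\delta_\ell)^\nu+G(4\delta_\ell)^\nu\le20G\delta_\ell^\nu .$$
With $C_1=(2\Gamma+4G)^\nu+20G$, we conclude that for all $\ell\ge1$,
$$|I_\ell(W)|\le C_1\delta_\ell^\nu\quad\text{on }\mathcal B_\ell.\tag{6}$$
Since $\sum_{i>\ell}\delta_i^\nu\le\delta_\ell^\nu$, this yields both upper bounds in (5). Moreover,
$$X_L\ge\big((\Gamma-2G)^\nu-24G\big)\delta_j^\nu\ge0 .$$

**2. The Mean of $X_L$.** Condition on $\mathcal P=(P_0,\dots,P_L)$. This determines $m$ and the affine maps $I_\ell$. By (6), the gradient of $I_\ell$ has $\ell_1$ norm at most $C_1\delta_\ell^{\nu-1}$.

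Let $\ell\le m$, and let $e$ be the distance from $Q$ to the average that defines $\overline W_\ell$, before clipping. That average is unbiased and independent of $\mathcal P$. The box $\mathcal B_\ell$ contains every matrix within $\delta_\ell$ of $Q$. Clipping therefore acts only when $e>\delta_\ell$, and it moves the average by at most $e$. By the Marcinkiewicz–Zygmund inequality and $q\theta=8$,
$$\big\|\mathbb E[\overline W_\ell\mid\mathcal P]-Q\big\|\le\delta_\ell^{1-q}\,\mathbb E\,e^q\lesssim\delta_\ell\,16^{-(L-\ell)} .$$
As $\sum_{\ell\le m}I_\ell(Q)=T_m(Q)$, we obtain
$$\big|\mathbb E[X_m\mid\mathcal P]-T_m(Q)\big|\lesssim\sum_{\ell\le L}\delta_\ell^\nu\,16^{-(L-\ell)}\lesssim\delta_L^\nu .$$

If level $m$ is active, then $|T_m(Q)-f(Q)|\le G\delta_m^\nu$. If it is not, then $T_m=0$ and $f(Q)\le(\Gamma+G)^\nu\delta_m^\nu$. Together with (5), this shows
$$\big|\mathbb E[X_L\mid\mathcal P]-f(Q)\big|\lesssim\delta_m^\nu .\tag{7}$$

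Suppose now that $u_a^-(Q)>0$, so that $f(Q)=0$. If level $L$ is inactive, then $X_L=0$. If it is active, then $u_a(P_L)>0$, so $u_a^-(Q)\le G\|P_L-Q\|\le3G\delta_m$. In both cases, (7) gives $u_a^-(Q)\,\mathbb E[X_L\mid\mathcal P]\lesssim\delta_m^{\nu+1}$.

Write $\omega_a=\mathbb EX_L$. Since $\nu+1<3$, Lemma 4.1 yields
$$|\omega_a-x_a(Q)|\lesssim\delta_L^\nu,\qquad u_a^-(Q)\,\omega_a\lesssim\delta_L^{\nu+1}.\tag{8}$$

**3. The Gap.** By (5), a round proposes and accepts $a$ with probability $\omega_a/(AC_1M^\nu)$. The output therefore has law $\pi_a=\omega_a/\sum_i\omega_i$. For small $\delta_L$, (8) gives $\sum_i\omega_i\ge1/2$, and both bounds in (8) hold with $\pi$ in place of $\omega$.

Let $(x,y)$ be the equilibrium of $Q$, and let $\mu$ be a $2$-convexity modulus of the min-player's regularizer. For any $y'$, with $r=\|y'-y\|_1$,
$$J_Q(\pi,y')\ge F(Q)+\mu r^2-M\|\pi-x\|_1\,r+(\pi-x)^\top Qy-\psi_\alpha(\pi)+\psi_\alpha(x).$$
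Minimize over $r$, and apply (4) and (1):
$$g_Q(\pi)\le\frac{M^2}{4\mu}\|\pi-x\|_1^2+\lambda\sum_a|\pi_a-x_a|^\alpha+\sum_au_a^-\pi_a\lesssim\delta_L^{2\nu}+\delta_L^{\alpha\nu}+\delta_L^{\nu+1}.$$
The middle term dominates, because $\alpha<2$ and $\nu(\alpha-1)\le1$. By (2), some $L$ with $\delta_L\asymp\varepsilon^{1/(\alpha\nu)}$ makes the planner $\varepsilon$-optimal.

**4. The Cost.** A round reaches level $\ell$ only if $|\xi-X_{\ell-1}|\le C_1\delta_{\ell-1}^\nu$, which has probability $O(\delta_\ell^\nu)$. Each level uses fresh draws. Since $\theta<2-\nu$, the expected cost of a round is of order at most
$$\sum_{\ell=1}^L\delta_\ell^{\nu-2}\big(L-\ell+1+2^{\theta(L-\ell)}\big)\lesssim\delta_L^{\nu-2}.$$
The expected number of rounds is at most $2AC_1M^\nu$. Wald's identity bounds the total expected cost by $O(\delta_L^{\nu-2})=O(\varepsilon^{-(2-\nu)/(\alpha\nu)})$.

If $\alpha>3/2$, then $\sigma<2$, and the choice $\nu=\sigma$ gives the exponent $2-3/\alpha$. If $\alpha\le3/2$, every $\nu\in(1,2)$ is allowed, and the exponent tends to zero as $\nu\to2$. ∎
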